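# Order-Optimal Direction Estimation for Separated Sources under Total Perturbations Using the Near Orthogonality Property

Claude

*Autonomous unpublished manuscript*

We determine, up to a constant, how accurately each of $K$ separated sources can be located when both the steering matrix and the snapshots carry worst-case errors of known spectral norm. The sensors occupy some of $M\ge 60/\gamma$ half-wavelength positions, where $0<\gamma\le1$, and the spatial frequencies are at least $(2+\gamma)/M$ apart. The matrix error is at most $1/16$. The array must have a restricted isometry property of order $O_\gamma(K\log 2K)$, on the Nyquist grid only. An estimator then finds every source whose visibility $\nu_i$ exceeds a constant, with error $O_\gamma(1/(M\nu_i))$. The visibility is essentially the square root of a ridge leverage score. The constants do not depend on the number, correlation, or dynamic range of the sources, and $O_\gamma(K\log^3(2K)\log M)$ random sensors suffice. Counterexamples show that neither the order of the error nor the separation constant 2 can be improved.

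## 1. Introduction

Wei et al. [1] cast direction of arrival (DOA) estimation as joint sparse recovery and solved it by greedy block coordinate descent (GBCD). Li [2], continuing [3], asked when the support survives total perturbations [4], that is, errors in both the data and the matrix. We study this question for the steering matrix itself, with no grid.

Place $m$ sensors at positions $n_1,\dots,n_m\in\{0,\dots,M-1\}$, in half wavelengths, with repetitions allowed. A direction $\theta$ has frequency $f=-\frac12\cos\theta\in\mathbb R/\mathbb Z$. Its nominal steering vector is $\widehat{\mathbf a}(f)=m^{-1/2}(e(n_lf))_{l=1}^m$, where $e(t)=\exp(2\pi\mathrm it)$. For unknown $f_1,\dots,f_K$, put $\widehat{\mathbf A}=[\widehat{\mathbf a}(f_1),\dots,\widehat{\mathbf a}(f_K)]$. We observe

$$\widehat{\mathbf Y}=\mathbf{AX}+\mathbf N,\qquad \widehat{\mathbf A}=\mathbf A+\mathbf E,\qquad \|\mathbf E\|_2\le\varepsilon,\qquad\|\mathbf N\|_2\le\eta. \tag{1}$$

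The rows $\mathbf x^i\neq\mathbf 0$ of $\mathbf X\in\mathbb C^{K\times L}$ are the waveforms. The bounds $\varepsilon,\eta$ are known and not both zero. The errors may depend on everything else.

A matrix $\boldsymbol\Phi$ has the restricted isometry property (RIP) of order $s$ with constant $\delta<1$ if

$$(1-\delta)\|\mathbf u\|_2^2\le\|\boldsymbol\Phi\mathbf u\|_2^2\le(1+\delta)\|\mathbf u\|_2^2 \tag{2}$$

whenever $\mathbf u$ has at most $s$ nonzero entries. The least such constant is $\delta_s$. The guarantee in [2] needs $\delta_{K+1}<(\sqrt{4K+1}-1)/(2K)$ for the whole dictionary. It also needs every row norm to exceed $\sqrt K$ times a bound on $\|\mathbf N-\mathbf{EX}\|_F$. Fine angular grids violate the first condition: the steering matrix in the experiments of [2] has $\delta_2>0.98$.

Other work covers parts of the problem. Classical analyses of model errors are first-order expansions for a fixed number of sources [5]. The nonasymptotic bounds for the matrix pencil, MUSIC, and ESPRIT in [6–9] use a full uniform array. They control all directions through the weakest source or the least eigenvalue of a source covariance. Among them, [9] is minimax optimal for one snapshot with additive noise. Local bounds for adversarial additive noise appear in [10].

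For random subarrays, atomic norm minimization is exact for noiseless data with random phases and separation about $4/M$ [11, 12], and [13] bounds an aggregate error in noise. These results fix the sources before the array is drawn. The closest source-by-source bound that we know is that of Price and Song [14]. It concerns one channel with additive noise, draws the samples independently of the signal and noise, and needs a logarithmically larger separation.

Our answer is expressed through the *visibility* of a source:

$$h(\mathbf v)=\varepsilon\|\mathbf{Xv}\|_2+\eta\|\mathbf v\|_2,\qquad \nu_i=\min\{\nu:\ |\mathbf x^i\mathbf v|\le\nu h(\mathbf v)\text{ for all }\mathbf v\in\mathbb C^L\}. \tag{3}$$

Within a factor 2, $\nu_i^2$ is the ridge leverage score $\mathbf x^i(\varepsilon^2\mathbf X^*\mathbf X+\eta^2\mathbf I)^\dagger\mathbf x^{i*}$. Ordinary leverage scores already occur in the sufficient conditions of [15].

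Theorem 9 shows that source $i$ is located to within $O_\gamma(1/(M\nu_i))$ once $\nu_i$ exceeds a constant, even if other sources are too weak to detect. It assumes separation $(2+\gamma)/M$, $M\ge60/\gamma$, $\varepsilon\le1/16$, and RIP on the Nyquist grid. Section 4 gives matching lower bounds for the error and the separation.

The main tool is Theorem 5. Standard RIP bounds for $\ell_{2,1}$ minimization are in the Frobenius norm [16]. We show that changing the data term yields a spectral norm bound throughout the sharp RIP range of Cai and Zhang [17].

The notation is as follows. The adjoint and pseudoinverse are $\mathbf U^*$ and $\mathbf U^\dagger$. The spectral norm is $\|\mathbf U\|_2$, and $\langle\mathbf U,\mathbf V\rangle=\operatorname{Re}\operatorname{tr}(\mathbf U^*\mathbf V)$. The $j$th row is $\mathbf u^j$, the set of nonzero rows is $\operatorname{supp}(\mathbf U)$, and $\|\mathbf U\|_{2,1}=\sum_j\|\mathbf u^j\|_2$. Row and column submatrices are $\mathbf U^\Gamma$ and $\mathbf U_\Gamma$. The distance $|f-f'|$ is taken on the circle.

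## 2. Problem Formulation

Fix $0<\gamma\le1$ and $M\ge60/\gamma$. In Sections 2 and 3 the $f_i$ are at least $\Delta=(2+\gamma)/M$ apart. The number $K$ is used only as an upper bound, so there may be fewer sources. Set

$$\kappa=\frac{\gamma}{30},\quad q=\left\lfloor\left(\tfrac12-\kappa\right)M\right\rfloor,\quad \xi=\frac{\kappa^3}{900K^2},\quad D=\left\lceil\frac8{\kappa^2}\log\frac{50}\xi\right\rceil,\quad k=(2D+1)K. \tag{4}$$

Then $\kappa M\ge2$ and $1/\Delta\le(\frac12-5\kappa)M$. Choose a set $J$ of $2q-1$ consecutive integers in $[\kappa M,(1-\kappa)M]$.

Let $\mathbf b(f)=M^{-1/2}(e(nf))_{n=0}^{M-1}$ and $\mathbf B=[\mathbf b(f_1),\dots,\mathbf b(f_K)]$. Let $\mathbf S$ select the rows $n_1,\dots,n_m$ and multiply them by $\sqrt{M/m}$, so that $\widehat{\mathbf A}=\mathbf{SB}$. The unitary matrix $\mathbf F$ has columns $\mathbf b(j/M)$, $0\le j<M$. The Nyquist dictionary is $\boldsymbol\Phi=\mathbf{SF}$.

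The estimator first reconstructs the data $\mathbf B^J\mathbf X$ of a virtual uniform array, an approach going back to array interpolation [18]. It has three ingredients.

*The convex program.* Let $\mathcal S_\tau(\mathbf R)$ replace each singular value $\sigma$ of $\mathbf R$ by $\max(\sigma-\tau,0)$. For data $\mathbf C$ and $\lambda>0$, consider

$$\min_{\mathbf V}\ \mathcal F_\lambda(\mathbf V)=\tfrac12\|\mathcal S_\tau(\mathbf C-\boldsymbol\Phi\mathbf V)\|_F^2+\lambda\|\mathbf V\|_{2,1}. \tag{5}$$

For $\lambda=0$, we interpret (5) as minimizing $\|\mathbf V\|_{2,1}$ subject to $\|\mathbf C-\boldsymbol\Phi\mathbf V\|_2\le\tau$. The function $\frac12\|\mathcal S_\tau(\mathbf R)\|_F^2$ is half the squared distance to a spectral norm ball. It is therefore convex, with 1-Lipschitz gradient $\mathcal S_\tau(\mathbf R)$. The usual GBCD objective is the case $\tau=0$.

*The window.* Let $w$ be the indicator of $[\kappa/2,1-\kappa/2]$ convolved with the centered Gaussian density of variance $1/D$. Such windows are standard in sparse Fourier algorithms [14]. Put $\mathbf W=\operatorname{diag}(w(n/M))_{n=0}^{M-1}$ and $\mathbf W_0=\operatorname{diag}(w(n_l/M))_{l=1}^m$. Then $\mathbf W_0\mathbf S=\mathbf{SW}$.

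*The peak search.* For $p(f)=\sum_{l=0}^{q-1}p_le(lf)$, write $\|p\|_2^2=\sum_l|p_l|^2$. Let $\mathbf T_p$ be the $q\times(2q-1)$ matrix with $(\mathbf T_p\mathbf y)_j=\sum_lp_ly_{j+l}$. Given a matrix $\mathbf V$ with $2q-1$ rows and $\zeta>0$, define

$$\psi(f)=\min\left\{\zeta^{-2}\|\mathbf T_p\mathbf V\|_F^2+q\|p\|_2^2:\ p(f)=1\right\}. \tag{6}$$

This is Capon's spectrum [19] with spatial smoothing [20] and diagonal loading. Its reciprocal is a positive trigonometric polynomial.

The procedure $\mathrm{Peaks}(\mathbf V,\zeta)$ starts with the whole circle and maximizes $\psi$ on the remaining set. If the maximum is below $16\kappa^{-5}$, or nothing remains, it stops. Otherwise it records a maximizer, deletes the open arc of radius $1/M$ around it, and repeats.

> **Input:** $\widehat{\mathbf Y}$, the sensor positions, $M$, $K$, $\gamma$, $\varepsilon$, $\eta$.
>
> (1) $\boldsymbol\Sigma=\varepsilon^2\widehat{\mathbf Y}^*\widehat{\mathbf Y}+\eta^2\mathbf I$, $\ \mathbf P=\frac1{17}(\boldsymbol\Sigma^{1/2})^\dagger$, $\ \mathbf Y=\widehat{\mathbf Y}\mathbf P$, $\ \widehat{\mathbf V}=\mathbf 0$
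>
> (2) **for** $t=0,1,\dots,\lceil\log_2(1+\|\mathbf Y\|_2)\rceil$
>
> (3) $\quad\sigma_t=2+2^{-t}\|\mathbf Y\|_2$
>
> (4) $\quad\widehat{\mathbf U}\leftarrow$ a solution of (5) with $\mathbf C=\mathbf W_0(\mathbf Y-\mathbf S\widehat{\mathbf V})$, $\tau=4\sigma_t$, and any $\lambda\in[0,\sigma_t/(3\sqrt k)]$
>
> (5) $\quad\mathbf V\leftarrow(\widehat{\mathbf V}+\mathbf W^{-1}\mathbf F\widehat{\mathbf U})^J$
>
> (6) $\quad\{\hat f_i\}\leftarrow\mathrm{Peaks}(\mathbf V,18\sigma_t)$
>
> (7) $\quad\widehat{\mathbf B}\leftarrow[\mathbf b(\hat f_i)]$, $\ \widehat{\mathbf X}\leftarrow(\widehat{\mathbf B}^J)^\dagger\mathbf V$, $\ \widehat{\mathbf V}\leftarrow\widehat{\mathbf B}\widehat{\mathbf X}$ (zero if no peak was recorded)
>
> (8) **end for**; **return** $\{\hat f_i\}$

Algorithm 1: Direction estimation under total perturbations.

The first lemma extends the near orthogonality property [21] used in [2] to angles that are only approximately right. It is a form of the Bauer–Householder inequality [22].

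**Lemma 1.** *Let $\mathcal B$ be a linear map between Euclidean spaces with $(1-\delta)\|u\|^2\le\|\mathcal Bu\|^2\le(1+\delta)\|u\|^2$ for all $u$. Let $0\le\delta,\rho<1$ and $\omega=(\delta+\rho)/(1+\delta\rho)$. If $\|y-\mathcal Bd\|\le\rho\|y\|$, then*

$$\langle y,\mathcal Bd\rangle\ge\sqrt{1-\rho^2}\,\|y\|\|\mathcal Bd\|,\qquad\langle y,\mathcal Bd\rangle\ge\sqrt{1-\omega^2}\,\|\mathcal B^*y\|\|d\|. \tag{7}$$

*Proof.* We may assume $y,d\ne0$. Squaring the hypothesis gives $2\langle y,\mathcal Bd\rangle\ge(1-\rho^2)\|y\|^2+\|\mathcal Bd\|^2$, which implies the first inequality. Hence the component of $\mathcal Bd$ orthogonal to $y$ has norm at most $\rho\|\mathcal Bd\|$.

Take $u\perp\mathcal B^*y$ with $\|u\|=\|d\|$. Since $\mathcal Bu\perp y$, we have $2|\langle\mathcal Bu,\mathcal Bd\rangle|\le\rho(\|\mathcal Bu\|^2+\|\mathcal Bd\|^2)$. Thus $(1-\rho)\|\mathcal B(u+d)\|^2\le(1+\rho)\|\mathcal B(u-d)\|^2$, and so

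$$(1-\delta)(1-\rho)\|u+d\|^2\le(1+\delta)(1+\rho)\|u-d\|^2.$$

This rearranges to $\langle u,d\rangle\le\omega\|d\|^2$. The component of $d$ orthogonal to $\mathcal B^*y$ therefore has norm at most $\omega\|d\|$. As $\langle\mathcal B^*y,d\rangle>0$, the second inequality follows. □

**Lemma 2** (see [6]). *If the points $\phi_j$ are at least $\Delta'>0$ apart on the circle and $n$ runs over $q'$ consecutive integers, then*

$$\sum_n\Big|\sum_jx_je(n\phi_j)\Big|^2\ge\left(q'-1/\Delta'-1\right)\|\mathbf x\|_2^2.$$

In particular, for points at least $3/(2M)$ apart,

$$\Big\|\sum_jx_j\mathbf b(\phi_j)^J\Big\|_2^2\ge\left(\tfrac13-4\kappa\right)\|\mathbf x\|_2^2\ge\tfrac15\|\mathbf x\|_2^2. \tag{8}$$

**Lemma 3.** *We have $0<w\le1$, and $w\ge1/2$ on $[\kappa,1-\kappa]$. There are coefficients $c_j(u)$ such that, for $t\in[0,1]$ and $|u|\le1$,*

$$w(t)e(ut)=\sum_{|j|\le D}c_j(u)e(jt)+r(t,u),\qquad|r|\le\xi,\quad|\partial_ur|\le\xi. \tag{9}$$

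*Proof.* The Gaussian tail bound gives $w\ge1-2\exp(-\kappa^2D/8)\ge1/2$ on $[\kappa,1-\kappa]$. Let $\widehat w$ be the Fourier transform of $w$, and take $c_j(u)=\widehat w(j-u)$. By Poisson summation,

$$r(t,u)=\sum_{|j|>D}\widehat w(j-u)e(jt)-\sum_{l\ne0}w(t+l)e(u(t+l)).$$

For $|y|\ge D$, both $|\widehat w(y)|$ and $|\widehat w'(y)|$ are at most $(2\pi+4\pi^2|y|)\exp(-2\pi^2|y|)$. So the first sum and its $u$-derivative are at most $\exp(-D)$ in modulus.

For $l\ne0$, the point $t+l$ is at distance at least $|l|-1+\kappa/2$ from $[\kappa/2,1-\kappa/2]$. Hence $w(t+l)\le\exp(-\kappa^2D/8-(|l|-1)^2)$. Differentiation in $u$ adds a factor of at most $2\pi(|l|+1)$. Summing gives $|r|,|\partial_ur|\le50\exp(-\kappa^2D/8)\le\xi$. □

Call a list of frequencies *matched* if it can be indexed by a set $I$ of distinct sources so that $|\hat f_i-f_i|\le1/(4M)$ for $i\in I$. A matched list contains no spurious or repeated direction.

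**Lemma 4.** *If $\|\mathbf V-\mathbf B^J\mathbf X\|_2\le\zeta$, then $\mathrm{Peaks}(\mathbf V,\zeta)$ is matched, and*

$$M|\hat f_i-f_i|\,\|\mathbf x^i\|_2\le\sqrt2\,\kappa^{-3}\zeta\quad(i\in I),\qquad\|\mathbf x^i\|_2<6\kappa^{-3}\zeta\quad(i\notin I). \tag{10}$$

*Proof.* For every $p$,

$$\|\mathbf T_p(\mathbf V-\mathbf B^J\mathbf X)\|_F\le\|\mathbf T_p\|_F\,\zeta=\sqrt q\,\|p\|_2\,\zeta. \tag{11}$$

Also $\mathbf T_p\mathbf B^J\mathbf X=\sum_ip(f_i)\mathbf b(f_i)^{J'}\mathbf x^i$, where $J'$ consists of the first $q$ elements of $J$. Put $a=\lfloor\kappa M\rfloor$, so that $2a\ge\kappa M$ and $q-2a-1/\Delta-1\ge\kappa M$. If $p(f_i)=1$, Lemma 2 gives $\|\mathbf T_p\mathbf B^J\mathbf X\|_F\ge\sqrt\kappa\,\|\mathbf x^i\|_2$. Together with (11), this yields

$$\psi(f_i)\ge\frac{\kappa\|\mathbf x^i\|_2^2}{2\zeta^2}. \tag{12}$$

Next fix $f$ with $d(f):=\min\{1,M\min_i|f-f_i|\}>0$. At most two sources lie at distance less than $\Delta$ from $f$. The others, together with $f$, are $\Delta$-separated. By Lemma 2, some polynomial of degree less than $q-2a$ equals 1 at $f$, vanishes at those other sources, and has norm at most $(\kappa M)^{-1/2}$.

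For each nearby source $f_i$, multiply this polynomial by

$$u\longmapsto\frac{e(au)-e(af_i)}{e(af)-e(af_i)}.$$

Since $a\Delta\le1/2$, this factor is bounded in modulus by $1/(\kappa M|f-f_i|)$. If there are two nearby sources, the farther has $M|f-f_i|\ge1$. The product $p$ has degree less than $q$, equals 1 at $f$, and vanishes at every source. By Parseval's identity, $\|p\|_2^2\le\kappa^{-5}/(Md(f)^2)$. Now (11) and $2q\le M$ give

$$\psi(f)\le\kappa^{-5}d(f)^{-2}. \tag{13}$$

Thus each recorded point lies within $1/(4M)$ of some $f_i$. The deleted arc covers the $1/(4M)$-neighborhood of $f_i$ and contains no other source, so the list is matched. When $\hat f_i$ is recorded, $f_i$ is still available, so $\psi(\hat f_i)\ge\psi(f_i)$. Combining (12) and (13) proves the first bound in (10).

An unmatched source is still available when the search stops. It has $\psi(f_i)<16\kappa^{-5}$, and (12) proves the second bound. □

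## 3. RIP Based Recovery Conditions

We first analyze (5). In the next theorem, $\boldsymbol\Phi$ is any real or complex matrix and $k$ is any positive integer.

**Theorem 5.** *Let $s>k$, $\delta_s(\boldsymbol\Phi)\le\delta<1$, $0\le\rho<1$, and*

$$\omega:=\frac{\delta+\rho}{1+\delta\rho}<\sqrt{1-\frac ks}. \tag{14}$$

*Suppose that $\mathbf U$ has at most $k$ nonzero rows and $\|\mathbf C-\boldsymbol\Phi\mathbf U\|_2\le\rho\tau$, where $\tau>0$. For every $\lambda\ge0$, every solution $\widehat{\mathbf U}$ of (5) satisfies $|\operatorname{supp}(\widehat{\mathbf U})\cup\operatorname{supp}(\mathbf U)|<s$ and*

$$\|\widehat{\mathbf U}-\mathbf U\|_2\le\frac{(1+\rho)\tau}{\sqrt{1-\delta}}+\frac{\lambda\sqrt k}{(1-\delta)\sqrt{1-\rho^2}}. \tag{15}$$

*Proof.* Put $\Gamma=\operatorname{supp}(\mathbf U)$ and $\mathbf Z=\mathbf C-\boldsymbol\Phi\mathbf U$. First let $\lambda>0$.

Let $\widetilde{\mathbf U}$ minimize $\mathcal F_\lambda$ among the matrices $\mathbf V$ with $|\Gamma\cup\operatorname{supp}(\mathbf V)|<s$. It exists because $\mathcal F_\lambda$ is coercive and these matrices form a finite union of subspaces. Set

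$$T_0=\Gamma\cup\operatorname{supp}(\widetilde{\mathbf U}),\quad\mathbf R=\mathbf C-\boldsymbol\Phi\widetilde{\mathbf U},\quad\mathbf Q=\mathcal S_\tau(\mathbf R),\quad\mathbf G=\boldsymbol\Phi^*\mathbf Q.$$

Optimality in the rows of $T_0$ gives

$$\|\mathbf g^j\|_2\le\lambda\quad(j\in T_0),\qquad\mathbf g^j=\lambda\frac{\widetilde{\mathbf u}^j}{\|\widetilde{\mathbf u}^j\|_2}\quad(\widetilde{\mathbf u}^j\ne\mathbf 0). \tag{16}$$

Let $\mathbf R$ have singular values $\sigma_l$ and right singular vectors $\mathbf v_l$. Define

$$\mathbf H=\sum_{\sigma_l>\tau}\left(1-\frac\tau{\sigma_l}\right)\mathbf v_l\mathbf v_l^*,\qquad\mathbf D=(\mathbf U-\widetilde{\mathbf U})\mathbf H.$$

Then $\mathbf Q=\mathbf{RH}$ and $\|\mathbf Q\|_F\ge\tau\|\mathbf H\|_F$. Consequently,

$$\|\mathbf Q-\boldsymbol\Phi\mathbf D\|_F=\|\mathbf{ZH}\|_F\le\rho\|\mathbf Q\|_F. \tag{17}$$

The key point is that $\mathbf H$ is positive semidefinite. For $j\in T_0\setminus\Gamma$, it follows that

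$$\langle\mathbf g^j,\mathbf d^j\rangle=-\lambda\frac{\widetilde{\mathbf u}^j\mathbf H\widetilde{\mathbf u}^{j*}}{\|\widetilde{\mathbf u}^j\|_2}\le0.$$

Since $\mathbf D$ vanishes outside $T_0$,

$$\langle\mathbf Q,\boldsymbol\Phi\mathbf D\rangle\le\|\mathbf G^\Gamma\|_F\|\mathbf D\|_F,\qquad\|\mathbf G^\Gamma\|_F\le\lambda\sqrt k. \tag{18}$$

Take any $T\supseteq T_0$ with $|T|\le s$. If $\mathbf Q\ne\mathbf 0$, then $\mathbf D\ne\mathbf 0$ by (17). Apply Lemma 1 to multiplication by $\boldsymbol\Phi_T$, with $y=\mathbf Q$, and compare (7) with (18). We obtain

$$\|\mathbf Q\|_F^2\le\frac{k\lambda^2}{(1-\rho^2)(1-\delta)},\qquad\|\mathbf G^{T\setminus\Gamma}\|_F^2\le\frac{\omega^2k\lambda^2}{1-\omega^2}=(s-k)\vartheta^2\lambda^2. \tag{19}$$

The last equality defines $\vartheta\ge0$, and (14) says that $\vartheta<1$. Both bounds are trivial if $\mathbf Q=\mathbf 0$.

Let $\Lambda=\Gamma\cup\{j:\|\mathbf g^j\|_2>\vartheta\lambda\}$. It contains $T_0$ by (16). If $|\Lambda|\ge s$, a set $T$ of size $s$ between $T_0$ and $\Lambda$ contradicts (19). Hence $|\Lambda|<s$.

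It follows that $\widetilde{\mathbf U}$ is optimal among all matrices supported in $\Lambda$, so $\|\mathbf g^j\|_2\le\lambda$ for $j\in\Lambda$. By convexity and (16), every $\mathbf V$ satisfies

$$\mathcal F_\lambda(\mathbf V)-\mathcal F_\lambda(\widetilde{\mathbf U})\ge\sum_j\left(\lambda\|\mathbf v^j\|_2-\langle\mathbf g^j,\mathbf v^j\rangle\right)\ge\lambda(1-\vartheta)\|\mathbf V^{\Lambda^c}\|_{2,1}. \tag{20}$$

Thus every global minimizer $\widehat{\mathbf U}$ is supported in $\Lambda$. It can therefore serve as $\widetilde{\mathbf U}$ above. Applying (2) to $(\widehat{\mathbf U}-\mathbf U)\mathbf v$ for every $\mathbf v$ gives

$$\sqrt{1-\delta}\,\|\widehat{\mathbf U}-\mathbf U\|_2\le\|\mathbf R\|_2+\|\mathbf Z\|_2\le(1+\rho)\tau+\|\mathbf Q\|_F.$$

With (19), this proves (15).

Now let $\widehat{\mathbf U}$ solve the problem with $\lambda=0$. For each $\lambda>0$, construct $\widetilde{\mathbf U}_\lambda$ and $\Lambda_\lambda$ as above. Since $\mathcal F_\lambda(\widehat{\mathbf U})=\lambda\|\widehat{\mathbf U}\|_{2,1}$, (20) gives

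$$(1-\vartheta)\|\widehat{\mathbf U}^{\Lambda_\lambda^c}\|_{2,1}\le\|\widehat{\mathbf U}\|_{2,1}-\|\widetilde{\mathbf U}_\lambda\|_{2,1}.$$

In particular, the $\widetilde{\mathbf U}_\lambda$ are bounded. Let $\lambda\to0$ along a sequence on which they converge and $\Lambda_\lambda$ is a fixed set $\Lambda$. The limit is feasible by (19), so the right side has a nonpositive limit. Hence $\widehat{\mathbf U}$ is supported in $\Lambda$, and (15) follows from feasibility and (2). □

*Remark 6.* Whenever $\delta_s<\sqrt{1-k/s}$, condition (14) holds for some $\rho>0$. This includes $\delta_{2k}<1/\sqrt2$. For $s/k\ge4/3$ and large $k$, this range is sharp for $\ell_1$ minimization even with one snapshot [17]. Counting active rows through optimality conditions is familiar from the Lasso [23]. The additional step here is to test those conditions against $(\mathbf U-\widetilde{\mathbf U})\mathbf H$.

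From now on, $\boldsymbol\Phi=\mathbf{SF}$ and $k$ is given by (4). For a matched list with waveforms $\widehat{\mathbf x}^i$, define its discrepancy by

$$\mathcal E=\sum_{i\notin I}\|\mathbf x^i\|_2+\sum_{i\in I}\left(\|\widehat{\mathbf x}^i-\mathbf x^i\|_2+M|\hat f_i-f_i|\,\|\mathbf x^i\|_2\right).$$

**Lemma 7.** *For every matched list, possibly empty,*

$$\mathbf W(\mathbf{BX}-\widehat{\mathbf B}\widehat{\mathbf X})=\mathbf{FU}+\mathbf R,\qquad|\operatorname{supp}(\mathbf U)|\le k,\qquad\|\mathbf R\|_F,\ \|\mathbf{SR}\|_F\le\xi\mathcal E. \tag{21}$$

*Proof.* Write $f_i=(j_i+u_i)/M$ with $j_i\in\mathbb Z$ and $|u_i|\le1/2$. For $i\in I$, write $\hat f_i=(j_i+\hat u_i)/M$, where $|\hat u_i-u_i|=M|\hat f_i-f_i|\le1/4$. Expand $\mathbf{BX}-\widehat{\mathbf B}\widehat{\mathbf X}$ as

$$\sum_{i\notin I}\mathbf b(f_i)\mathbf x^i+\sum_{i\in I}\left[\mathbf b(\hat f_i)(\mathbf x^i-\widehat{\mathbf x}^i)+(\mathbf b(f_i)-\mathbf b(\hat f_i))\mathbf x^i\right].$$

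Apply (9) to each term with $t=n/M$. Source $i$ uses only the columns $j_i-D,\dots,j_i+D$ of $\mathbf F$, taken modulo $M$. The bounds on $r$ and $\partial_ur$ show that each row of the remainder has norm at most $\xi\mathcal E/\sqrt M$. Both norm estimates follow. □

**Lemma 8.** *If $\delta_{2k}(\boldsymbol\Phi)\le1/2$, then*

$$\tfrac18\|\mathbf x\|_2\le\|\widehat{\mathbf A}\mathbf x\|_2\le29\|\mathbf x\|_2\qquad\text{for all }\mathbf x. \tag{22}$$

*If also $\varepsilon\le1/16$, step (1) of Algorithm 1 gives*

$$\|\mathbf Y-\widehat{\mathbf A}\mathbf{XP}\|_2\le1,\qquad\nu_i\le510\|\mathbf x^i\mathbf P\|_2. \tag{23}$$

*Proof.* Apply Lemma 7 to the single column $\mathbf x$ and the empty list, so that $\mathcal E\le\sqrt K\|\mathbf x\|_2$. By (2), (8), and $w(n/M)\ge1/2$ for $n\in J$,

$$\|\widehat{\mathbf A}\mathbf x\|_2\ge\|\mathbf{SWBx}\|_2\ge\frac{\|\mathbf{WBx}\|_2}{\sqrt2}-2\xi\mathcal E\ge\left(\frac1{\sqrt{40}}-2\xi\sqrt K\right)\|\mathbf x\|_2\ge\frac{\|\mathbf x\|_2}8.$$

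The integers $j_i$ in the preceding proof are distinct modulo $M$. Expand

$$e(nf_i)=e(nj_i/M)\sum_{l\ge0}\frac{(\pi\mathrm in/M)^l(2u_i)^l}{l!}$$

and apply (2) to each term. This gives $\|\widehat{\mathbf A}\|_2\le\sqrt{3/2}\,\exp(\pi)<29$.

Put $\mathbf Z=\mathbf N-\mathbf{EX}$, so that $\widehat{\mathbf Y}=\widehat{\mathbf A}\mathbf X+\mathbf Z$ and $\|\mathbf{Zv}\|_2\le h(\mathbf v)$. By (22), $\|\mathbf{Xv}\|_2\le8(\|\widehat{\mathbf Y}\mathbf v\|_2+h(\mathbf v))$. Since $8\varepsilon\le1/2$,

$$h(\mathbf v)\le16\varepsilon\|\widehat{\mathbf Y}\mathbf v\|_2+2\eta\|\mathbf v\|_2\le17\|\boldsymbol\Sigma^{1/2}\mathbf v\|_2.$$

Hence $\|\mathbf{ZP}\|_2\le1$, and $\mathbf X$ vanishes on the kernel of $\boldsymbol\Sigma$. In the other direction,

$$\|\boldsymbol\Sigma^{1/2}\mathbf v\|_2\le\varepsilon\left(29\|\mathbf{Xv}\|_2+h(\mathbf v)\right)+\eta\|\mathbf v\|_2\le30h(\mathbf v).$$

Therefore $|\mathbf x^i\mathbf v|=17|\mathbf x^i\mathbf P\boldsymbol\Sigma^{1/2}\mathbf v|\le510\|\mathbf x^i\mathbf P\|_2\,h(\mathbf v)$. □

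**Theorem 9.** *Let $0<\gamma\le1$, $M\ge60/\gamma$, and $\varepsilon\le1/16$. Suppose that the Nyquist dictionary satisfies*

$$\delta_{2k}(\boldsymbol\Phi)\le\tfrac12, \tag{24}$$

*where $k=O(\gamma^{-2}K\log(2K/\gamma))$ is given by (4). Consider any instance of (1) with at most $K$ sources whose frequencies are at least $(2+\gamma)/M$ apart. Algorithm 1 returns a matched list that includes every source with $\nu_i\ge C_\gamma$. Every listed frequency satisfies*

$$|\hat f_i-f_i|\le\frac{C_\gamma}{M\nu_i}. \tag{25}$$

*Here $C_\gamma=C\gamma^{-3}$, and $C$ is an absolute constant.*

*Proof.* In this proof, write $\mathbf X$ for $\mathbf{XP}$ and keep the original $\nu_i$. By Lemma 8, $\mathbf Y=\mathbf{SBX}+\mathbf Z$ with $\|\mathbf Z\|_2\le1$. We show by induction that, before round $t$, the current list is matched and

$$1+\xi\mathcal E\le\sigma_t. \tag{26}$$

Initially the list is empty. Then $\mathcal E\le K\|\mathbf X\|_2\le8K(\|\mathbf Y\|_2+1)$, and (26) holds because $8K\xi\le1$.

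Assume (26), and take $\mathbf U,\mathbf R$ from Lemma 7. The data in step (4) are

$$\mathbf C=\boldsymbol\Phi\mathbf U+\mathbf{SR}+\mathbf W_0\mathbf Z,\qquad\|\mathbf{SR}+\mathbf W_0\mathbf Z\|_2\le\sigma_t.$$

Apply Theorem 5 with $s=2k$, $\delta=1/2$, and $\rho=1/4$. Here $\omega=2/3<1/\sqrt2$, and (15) gives $\|\widehat{\mathbf U}-\mathbf U\|_2\le8\sigma_t$. Since $w(n/M)\ge1/2$ for $n\in J$,

$$\|\mathbf V-\mathbf B^J\mathbf X\|_2\le2(8\sigma_t+\xi\mathcal E)\le18\sigma_t=:\zeta.$$

By Lemma 4, the new list is matched and obeys (10).

Using $\|\mathbf b(f)-\mathbf b(f')\|_2\le2\pi M|f-f'|$ and (10), we get for the new list

$$\|\mathbf V-\widehat{\mathbf B}^J\mathbf X^I\|_2\le\zeta+9K\kappa^{-3}\zeta\le10K\kappa^{-3}\zeta.$$

Matched frequencies are at least $3/(2M)$ apart. So (8) bounds the least-squares error in step (7) by $\|\widehat{\mathbf X}-\mathbf X^I\|_2\le23K\kappa^{-3}\zeta$. The new discrepancy therefore satisfies

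$$\mathcal E\le25K^2\kappa^{-3}\zeta=\frac{\sigma_t}{2\xi}.$$

As $1+\sigma_t/2=\sigma_{t+1}$, the induction is complete.

In the last round, $\sigma_t\le3$ and $\zeta\le54$. Combining (10) and (23) proves both claims with $C_\gamma=510\cdot6\cdot54\,\kappa^{-3}$. □

*Remark 10.* Since $\|\mathbf Y\|_2\le\min\{1/\varepsilon,\|\widehat{\mathbf Y}\|_2/\eta\}$, the number of rounds is logarithmic in this quantity. The hypothesis on the array does not depend on it.

For $\lambda=0$, step (4) is a semidefinite program. For $\lambda>0$, it can be solved by GBCD with step size $0<\beta\le1$, after applying $\mathcal S_\tau$ to the residual in each gradient. Indeed, each update lowers $\mathcal F_\lambda$ by at least its squared length divided by $2\beta$. The iterates are bounded and the longest candidate update tends to zero, so every cluster point is a minimizer.

## 4. The Counterexamples

The first construction applies to every array, every waveform matrix, and every source.

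**Theorem 11.** *Fix the sensors, the frequencies, $\mathbf X$, and a source $i$. If*

$$|f'-f_i|\le\frac1{2\pi M\nu_i}, \tag{27}$$

*then some errors allowed by (1) produce exactly the unperturbed data of the scene in which $f_i$ is moved to $f'$. If $\nu_i\le1$, some allowed errors produce the unperturbed data of the scene without source $i$.*

*Proof.* By (3) and the Hahn–Banach theorem, there are vectors $\mathbf y,\mathbf z$ of norm at most 1 with $\mathbf x^i=\nu_i(\varepsilon\mathbf y^*\mathbf X+\eta\mathbf z^*)$. For any $\mathbf d$ with $\|\mathbf d\|_2\le1/\nu_i$, the errors

$$\mathbf E=-\nu_i\varepsilon\,\mathbf{dy}^*,\qquad\mathbf N=\nu_i\eta\,\mathbf{dz}^*$$

are allowed, and they give $\widehat{\mathbf Y}=\widehat{\mathbf A}\mathbf X+\mathbf d\mathbf x^i$. For the first claim, take $\mathbf d=\widehat{\mathbf a}(f')-\widehat{\mathbf a}(f_i)$, whose norm is at most $2\pi M|f'-f_i|$. For the second, take $\mathbf d=-\widehat{\mathbf a}(f_i)$. □

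Suppose that $\nu_i\ge1$ and take equality in (27). The two scenes have the same visibilities. Both meet the separation hypothesis of Theorem 9 if the original separation is at least $\Delta+1/(2\pi M\nu_i)$. Any estimate of the $i$th frequency errs by at least $1/(4\pi M\nu_i)$ in one of them. Thus (25) and the detection threshold have the optimal order.

The next construction adapts the known ill-conditioning of Vandermonde matrices below the Nyquist spacing [6].

**Theorem 12.** *Let $0<\gamma\le1$, $M\ge2K$, $L=1$, $\varepsilon=0$, and $\eta=\cos^{2K-1}(\pi\gamma/4)$. For every array, there are two scenes of $K$ sources, each with separation at least $(2-\gamma)/M$, that can produce the same data. Each contains a source of visibility at least $1/(2K\eta)$. Every source of one scene is at least $1/(2M)$ from every source of the other.*

*Proof.* Put $\mu=(1-\gamma/2)/M$ and $c_j=2^{1-2K}\binom{2K-1}je(j\gamma/4)$ for $0\le j<2K$. If $0\le n<M$, then $n\mu+\gamma/4\in[\gamma/4,1-\gamma/4]$. Hence

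$$\Big|\sum_jc_je(nj\mu)\Big|=\left|\cos\pi(n\mu+\gamma/4)\right|^{2K-1}\le\eta.$$

Give the first scene the frequencies $j\mu$ with $j$ even and amplitudes $c_j$. Give the second those with $j$ odd and amplitudes $-c_j$. Their unperturbed data differ by at most $\eta$. The distance claims follow from $2K\mu\le1$ and $\mu\ge1/(2M)$. Finally, $|c_{K-1}|=|c_K|\ge1/(2K)$. □

The visibility in Theorem 12 grows exponentially with $K$. A list that locates the strong source of one scene to within less than $1/(4M)$ is not matched for the other. So no estimator satisfies the conclusion of Theorem 9 at separation $(2-\gamma)/M$ with a constant independent of $K$.

The last construction shows why the data term was changed. No choice of $\lambda$ gives the usual objective a spectral norm bound like that of Theorem 5.

**Proposition 13.** *Let $s>k\ge2$ and $\delta>0$. There exist a matrix $\boldsymbol\Phi$ with unit columns and $\delta_s\le\delta$, a matrix $\mathbf U$ with $k$ nonzero rows and $\|\mathbf U\|_2=1$, and data with $\|\mathbf C-\boldsymbol\Phi\mathbf U\|_2=(k-1)^{-1/2}$, with the following property. For $\tau=0$ and every $\lambda>0$, all solutions of (5) vanish on $\operatorname{supp}(\mathbf U)$.*

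*Proof.* Take $n\ge s/\delta^2$ orthonormal vectors $\mathbf d_j$, and put $\mathbf y=n^{-1/2}\sum_j\mathbf d_j$. Adjoin to $\mathbf y$ a further $k-1$ orthonormal vectors orthogonal to all $\mathbf d_j$. In the span of these $k$ vectors, choose an orthonormal basis $\mathbf z_1,\dots,\mathbf z_k$ with $\mathbf z_l^*\mathbf y=k^{-1/2}$. Let the $\mathbf z_l$ and $\mathbf d_j$ be the columns of $\boldsymbol\Phi$. Since $\mathbf z_l^*\mathbf d_j=(kn)^{-1/2}$, we have $\delta_s\le\sqrt{s/n}\le\delta$.

Let $\mathbf U$ have the row $(k^{-1/2},0,\dots,0)$ at each $\mathbf z_l$ and zero rows elsewhere. Put $\alpha=(k-1)^{-1/2}$ and $\mathbf C=[\mathbf y,\alpha\mathbf d_1,\dots,\alpha\mathbf d_n]$. Then

$$\|\mathbf z_l^*\mathbf C\|_2=\alpha,\qquad\|\mathbf d_j^*\mathbf C\|_2=\alpha':=\sqrt{\alpha^2+1/n}.$$

Minimizing over the $\mathbf d_j$-rows alone is soft thresholding, and it leaves the residual $\min(1,\lambda/\alpha')\mathbf C$. Its correlation with each $\mathbf z_l$ has norm less than $\lambda$. The first inequality in (20) now shows that every minimizer vanishes on the $\mathbf z_l$-rows. □

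## 5. Consequences for DOA Estimation

For a full uniform array, $\boldsymbol\Phi$ is unitary and (24) always holds. For random arrays we use the theorem of Haviv and Regev [24]. For some $m=O(s\log^2(2s)\log M)$, drawing $m$ rows of $\mathbf F$ independently and uniformly, and scaling them by $\sqrt{M/m}$, gives $\delta_s\le1/2$ with probability tending to 1 as $M\to\infty$.

**Corollary 14.** *For some $m=O_\gamma(K\log^3(2K)\log M)$, a random array of $m$ sensors satisfies (24) with probability tending to 1 as $M\to\infty$. On this event, Theorem 9 holds simultaneously for all scenes and errors that meet its hypotheses.*

At least $K$ sensors are necessary, since otherwise $\widehat{\mathbf A}$ has a null vector. The sensor count is therefore optimal up to logarithms. Rounding the output answers the support question of [2] for separated sources on arbitrarily fine grids.

**Corollary 15.** *Under the hypotheses of Theorem 9, suppose that the sources lie on a known frequency grid whose points are at least $\mu$ apart. If*

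$$\min_i\nu_i>C_\gamma\max\left\{1,\frac2{M\mu}\right\},$$

*then rounding the output of Algorithm 1 to the grid recovers the support exactly.*

*Proof.* Every source is listed, and (25) makes each error smaller than $\mu/2$. □

Conversely, take a uniform grid of step $\mu$. By Theorem 11, a source with $\nu_i\le\max\{1,1/(2\pi M\mu)\}$ can be erased or moved to an adjacent grid point.

The following cases show what the optimal error order $1/(M\nu_i)$ means for a visible source.

(i) If $\varepsilon=0$, it is $\eta/(M\|\mathbf x^i\|_2)$, as though the source were alone.

(ii) If $\eta=0$ and the waveforms are linearly independent, it is $\varepsilon/M$, whatever their powers and correlations.

(iii) If all sources are coherent, so that $\mathbf X$ has rank one, it is $(\varepsilon\|\mathbf X\|_F+\eta)/(M\|\mathbf x^i\|_2)$.

(iv) If $\eta=0$ and $\mathbf X$ has rank $r$ with equal leverage scores, it is $\varepsilon\sqrt{K/r}/M$.

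Gain, phase, and mutual coupling errors have the form $\mathbf A=(\mathbf I+\mathbf E_0)\widehat{\mathbf A}$. By (22), they satisfy (1) with $\varepsilon=29\|\mathbf E_0\|_2$, with no factor depending on $K$.

## 6. Conclusion

Under the hypotheses of Theorem 9, the visibility $\nu_i$ determines, up to constants depending on $\gamma$, whether a source can be detected and how accurately it can be located. The estimator needs RIP only on the Nyquist grid, and it covers coherent sources on sparse arrays. Its central step is a spectral norm bound for $\ell_{2,1}$ minimization, obtained from near orthogonality.

The optimality proved here is for worst-case errors, and random errors may allow smaller bounds. The constants are large and have not been optimized, and no numerical performance is claimed. Whether RIP of order $O_\gamma(K)$ suffices remains open.

## References

[1] X. Wei, Y. Yuan, and Q. Ling, "DOA estimation using a greedy block coordinate descent algorithm," *IEEE Transactions on Signal Processing*, vol. 60, no. 12, pp. 6382–6394, 2012.

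[2] H. Li, "Support recovery of greedy block coordinate descent using the near orthogonality property," *Mathematical Problems in Engineering*, vol. 2017, Article ID 4903791, 2017.

[3] H. Li, Y. Fu, R. Hu, and R. Rong, "Perturbation analysis of greedy block coordinate descent under RIP," *IEEE Signal Processing Letters*, vol. 21, no. 5, pp. 518–522, 2014.

[4] M. A. Herman and T. Strohmer, "General deviants: an analysis of perturbations in compressed sensing," *IEEE Journal of Selected Topics in Signal Processing*, vol. 4, no. 2, pp. 342–349, 2010.

[5] M. Viberg and A. L. Swindlehurst, "Analysis of the combined effects of finite samples and model errors on array processing performance," *IEEE Transactions on Signal Processing*, vol. 42, no. 11, 1994.

[6] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proceedings of STOC*, 2015.

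[7] W. Li, Z. Zhu, W. Gao, and W. Liao, "Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation," *IEEE Transactions on Signal Processing*, vol. 70, 2022.

[8] Z. Yang, "Nonasymptotic performance analysis of ESPRIT and spatial-smoothing ESPRIT," *IEEE Transactions on Information Theory*, vol. 69, no. 1, 2023.

[9] A. Fannjiang, W. Li, and W. Liao, "Optimality of Gradient-MUSIC for spectral estimation," preprint, 2025.

[10] M. Kalra, M. Ferreira Da Costa, and K. Lee, "Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection," arXiv:2607.09593, 2026.

[11] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

[12] Z. Yang, J. Tang, Y. C. Eldar, and L. Xie, "On the sample complexity of multichannel frequency estimation via convex optimization," *IEEE Transactions on Information Theory*, vol. 65, no. 4, 2019.

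[13] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," *Foundations of Computational Mathematics*, vol. 23, 2023.

[14] E. Price and Z. Song, "A robust sparse Fourier transform in the continuous setting," in *Proceedings of FOCS*, 2015.

[15] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Transactions on Information Theory*, vol. 58, no. 6, 2012.

[16] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Transactions on Information Theory*, vol. 55, no. 11, 2009.

[17] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Transactions on Information Theory*, vol. 60, no. 1, 2014.

[18] B. Friedlander and A. J. Weiss, "Direction finding using spatial smoothing with interpolated arrays," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 28, no. 2, 1992.

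[19] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proceedings of the IEEE*, vol. 57, no. 8, 1969.

[20] T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 33, no. 4, 1985.

[21] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," *IEEE Transactions on Information Theory*, vol. 60, no. 9, pp. 5702–5715, 2014.

[22] F. L. Bauer and A. S. Householder, "Some inequalities involving the euclidean condition of a matrix," *Numerische Mathematik*, vol. 2, 1960.

[23] S. Foucart, E. Tadmor, and M. Zhong, "On the sparsity of LASSO minimizers in sparse data recovery," *Constructive Approximation*, vol. 57, 2023.

[24] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, vol. 2169, Springer, 2017.
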